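# How Fast Can Low-Rank Matrix Learning Be? An $\varepsilon^{-5/2}$ Lower Bound on Gradient–Vector Products for Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast solvers for low-rank matrix learning replace the SVD in each proximal step by a few warm-started power iterations. For FaNCL, the squared distance between successive iterates still decays as $O(1/T)$. However, a short inexact step does not certify criticality. In this paper, we bound the number of gradient–vector products needed to reach an $\varepsilon$-critical point, for smooth nonconvex losses with initial gap $\Delta$ and an effective rank bound $k$. For "soft" regularizers, including the nuclear norm and SCAD, every randomized algorithm needs $\Omega(k^{5/4}\Delta\varepsilon^{-5/2})$ products in the worst case. This holds when $k$, $\Delta$ and $1/\varepsilon$ exceed constants and the dimension is polynomially large. An algorithm attains the bound up to a logarithm. Thus, with $O(k)$ products per iteration, no guarantee on the squared criticality residual can beat $T^{-4/5}$. For "hard" regularizers, such as MCP with $\theta<1$, we show that $O(k\Delta\varepsilon^{-2})$ products suffice, plus a term logarithmic in the dimension.

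## I. Introduction

Many learning problems ask for a low-rank matrix that minimizes a smooth loss. A standard approach penalizes the singular values by a concave function and applies the proximal gradient algorithm [3]. After $T$ steps, the smallest squared criticality residual is $O(1/T)$, but each step takes a full SVD.

Yao, Kwok and Zhong [1] noticed that the proximal operator discards all singular values below a cutoff. Their algorithm, FaNCL, approximates the remaining $k$-dimensional subspace by three warm-started power iterations. An iteration then multiplies the gradient by only $O(k)$ vectors. Their analysis allows nonconvex losses and gives $\min_{t\le T}\|X^{t+1}-X^t\|_F^2=O(1/T)$. The journal version [2] uses the same measure. However, it is unclear whether such cheap iterations can also drive the criticality residual down at this rate.

Existing lower bounds do not answer this question. Finding an $\varepsilon$-stationary point takes $\Omega(\varepsilon^{-2})$ full gradients [4]. Lower bounds on matrix–vector products are known for PCA [5], low-rank approximation [6], [7] and linear systems [8]. They concern a single task, and cannot simply be multiplied by the number of iterations, since a warm start may reuse earlier work. Garber [9] gives lower bounds for weak proximal oracles in convex problems.

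In this paper, we show that the two costs do multiply when the thresholding rule leaves zero continuously. The complexity is then $k^{5/4}\Delta\varepsilon^{-5/2}$, up to a logarithm. When the rule jumps at its cutoff, the exponent of $1/\varepsilon$ drops to 2. The losses in the lower bound are specially constructed, and we claim no such bound for matrix completion.

The construction uses the hidden chain of Carmon et al. [4]. Placing an ill-conditioned problem between successive links follows [10], [11], and disclosing fresh right-hand sides at fixed times follows [12]. We add a short potential argument for many right-hand sides. We also switch off each solved link, so that the rank does not grow along the chain.

Section II sets up the problem, and Section III states the results. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. Singular values are ordered decreasingly. Positive constants $c,C$ depend only on the regularizer and may change from line to line.

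## II. Background

### A. Proximal Steps and Critical Points

We consider

$$\min_{X\in\mathbb R^{n\times n}}F(X)\equiv f(X)+P(X),\qquad P(X)=\sum_i p(\sigma_i(X)),\tag{1}$$

where $p$ is the function $\lambda\hat r$ of [1]. We assume the following.

- **A1.** $f$ may be nonconvex, and $\nabla f$ is 1-Lipschitz.
- **A2.** $F(0)-\inf F\le\Delta$.
- **A3.** $p$ is concave and non-decreasing, $p(0)=0$, and $\omega=\lim_{\sigma\downarrow0}p(\sigma)/\sigma\in(0,\infty)$.

For $\sigma>0$, let $\partial p(\sigma)\subseteq[0,\omega]$ be the set of supergradients. Given $\tau>1$, a proximal step minimizes

$$m_X(Y)=f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac\tau2\|Y-X\|^2+P(Y).$$

By A1, $F(Y)\le m_X(Y)-\frac{\tau-1}2\|Y-X\|^2$. A minimizer is obtained by *thresholding* $Z=\tau X-\nabla f(X)$ [3]. That is, each singular value $\mu$ of $Z$ is replaced by

$$y\in\arg\min_{y\ge0}\ \tfrac\tau2y^2-\mu y+p(y).\tag{2}$$

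If $y>0$, then $\mu-\tau y\in\partial p(y)$. If $y=0$, then $\mu\le\omega$. By von Neumann's trace inequality, thresholding only the $k$ leading singular triples minimizes $m_X$ over rank at most $k$. Thresholding the projection of $Z$ onto a column or row subspace minimizes $m_X$ within that subspace.

Let $X=U\Sigma V^\top$ be a reduced SVD. The residual $\operatorname{crit}(X)$ is the least norm of

$$N=\nabla f(X)+U\operatorname{Diag}(w)V^\top+W,\qquad w_i\in\partial p(\sigma_i),\quad U^\top W=0,\quad WV=0,\tag{3}$$

over all such representations with $\|W\|_2\le\omega$. We call $X$ *$\varepsilon$-critical* if $\operatorname{crit}(X)\le\varepsilon$. An exact proximal step $X^+$ satisfies $\operatorname{crit}(X^+)\le(\tau+1)\|X^+-X\|$.

Dropping the bound on $W$ gives the tangential residual $\operatorname{res}(X)$. With $G_\perp=(I-UU^\top)\nabla f(X)(I-VV^\top)$,

$$\operatorname{crit}(X)^2=\operatorname{res}(X)^2+\sum_j(\sigma_j(G_\perp)-\omega)_+^2.\tag{4}$$

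FaNCL needs its subspace to hold all singular values above the cutoff. We impose a similar requirement, but only at nearly stationary points. Throughout, $k<n$.

- **A4.** If $\operatorname{res}(X)\le\varepsilon$, then $\operatorname{rank}X+\#\{j:\sigma_j(G_\perp)>\omega\}<k$.

### B. Soft and Hard Regularizers

We call $p$ *soft* if there is $\beta\in[0,1)$ with $w\ge\omega-\beta\sigma$ for all $\sigma>0$ and $w\in\partial p(\sigma)$. The solution of (2) then leaves zero continuously at $\mu=\omega$.

We call $p$ *hard* if $p(\sigma)+\sigma^2/2<\omega\sigma$ for some $\sigma>0$. For $\tau$ near 1, the solution then jumps away from zero before $\mu$ reaches $\omega$.

**Table I.** Common regularizers. Other parameter values are left unclassified.

| regularizer | $p'(\sigma)$ | soft | hard |
|---|---|---|---|
| nuclear norm | $\lambda$ | always | never |
| SCAD, $\theta>2$ | $\min\{\lambda,(\theta\lambda-\sigma)_+/(\theta-1)\}$ | always | never |
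| MCP | $(\lambda-\sigma/\theta)_+$ | $\theta>1$ | $\theta<1$ |
| LSP | $\lambda/(\theta+\sigma)$ | $\theta^2>\lambda$ | $\theta^2<\lambda$ |
| capped-$\ell_1$ | $\lambda\mathbf 1[\sigma<\theta]$ | $\theta>\lambda$ | $\theta<\lambda/2$ |

### C. Cost Model

An algorithm accesses $f$ only through adaptive queries.

- A product $\nabla f(X)v$ or $\nabla f(X)^\top v$ costs 1, for arbitrary $X$ and $v$.
- A value $f(X)$ costs $\max\{1,\operatorname{rank}X\}$, reflecting the work of forming $X$ from its factors.

Memory, randomness and exact arithmetic are free. An iteration of FaNCL with $O(k)$ columns and $O(1)$ power iterations costs $O(k)$. The model also permits continuation, momentum and arbitrary recycling of subspaces.

## III. Proposed Bounds

### A. Lower Bound for Soft Regularizers

**Theorem III.1.** *Let $p$ be soft, $k\ge11$, $\Delta\ge C$, $0<\varepsilon\le c$ and $n\ge(k\Delta/\varepsilon)^C$. Consider any randomized algorithm whose total cost is at most*

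$$c\,k^{5/4}\Delta\,\varepsilon^{-5/2}.$$

*There is a coercive loss satisfying A1, A2 and A4 such that, with probability at least $0.9$, neither the output nor any queried matrix is within distance $\varepsilon$ of an $\varepsilon$-critical point.*

In particular, the exact proximal step from each of these matrices is longer than $\varepsilon/(\tau+1)$. Solving for $\varepsilon$ gives the following.

**Corollary III.2.** *Let $p,k,\Delta$ be as above and $T\ge Ck^{1/4}\Delta$. Suppose that an algorithm queries each of its iterates and spends $O(k)$ per iteration. On some such instance, with probability at least $0.9$,*

$$\min_{t\le T}\operatorname{crit}(X^t)^2\ge c\,k^{1/5}(\Delta/T)^{4/5}.$$

*Here $c,C$ also depend on the constant in $O(k)$.*

Likewise, restoring the rate $O(\Delta/T)$ takes on average $\Omega((kT/\Delta)^{1/4})$ multiplications by a $k$-column block per iteration. This is consistent with the rate in [1], which bounds how far the inexact iterates move.

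### B. Hiding a Leading Subspace

Let $Q$ be a uniformly random $d\times d$ orthogonal matrix. Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^d$. For $\ell\ge2$, put $r=1-1/\ell$, and let $L$ be the least integer with $\ell r^L\le10^{-3}$. Define two maps from $\mathbb R^m$ to $\mathbb R^d$:

$$B=\sqrt{1-r^2}\,(I-rQ)^{-1},\qquad \tilde B=\sqrt{1-r^2}\sum_{j=0}^{L-1}r^jQ^j .$$

Note that $\|B-\tilde B\|_2\le10^{-3}$. The following Proposition shows that applying $\tilde B$ to $q$ new vectors, even crudely, takes about $q\ell$ products. Earlier work does not help.

**Proposition III.3.**

*(i) Suppose that a procedure makes $N_0$ adaptive products with $Q$ or $Q^\top$. It then receives an independent, uniformly random orthonormal $q$-frame $E$ in a known subspace of $\mathbb R^m$ of dimension at least $m/2$. After $N_1$ further products, it outputs $Y$ with $\|Y\|^2\le q$. If $m\ge(q\ell(N_0+N_1+1)/\rho)^C$, then with probability at least $1-\rho$,*

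$$\langle Y,\tilde BE\rangle\le2\sqrt{q(q+N_1)/\ell}.$$

*(ii) If $d\ge(m\ell)^C$, then $\|B^\top B-I\|_2\le0.01$ with probability at least $0.99$.*

Let $H$ be the symmetric matrix of the following quadratic form on $\mathbb R^m\oplus\mathbb R^d$:

$$(\alpha,\psi)\mapsto\ell^2\big\|(I-rQ)\psi-\sqrt{1-r^2}\,\alpha\big\|^2\ \ge\ \|\psi-B\alpha\|^2.\tag{5}$$

Its kernel is $\{(\alpha,B\alpha)\}$, and $\|H\|_2\le4\ell^2$. One product with $H$ takes two products with $Q$ or $Q^\top$.

### C. Complete Construction

Choose a large constant $K$ and then a small constant $\eta$, both depending only on $\beta$. Set

$$b=\frac{1+\beta}2,\quad q=\Big\lfloor \frac k{11}\Big\rfloor,\quad \kappa=\frac{\eta}{8K^4},\quad a=\frac{K^3\varepsilon}\eta,\quad \delta=\frac a{\sqrt q},$$

$$\ell=\sqrt{\frac{\omega}{512\delta}},\quad \Lambda=\sqrt{b\Delta},\quad J=\Big\lfloor\frac{\Delta}{K^3a^2}\Big\rfloor,\quad A=\Big(\omega-\frac\delta4\Big)I-64\delta H .$$

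The hypotheses of Theorem III.1 ensure that $\varepsilon\le\omega$, $\ell\ge10^{10}$, $\Lambda\ge100\omega/\kappa$ and $J\ge1$. Also, $0\preceq A\preceq\omega I$.

Split $\mathbb R^n=\mathbb Re_0\oplus\mathbb R^m\oplus\mathbb R^{m+d}$. Three parts of $X$ are used:

- the corner entry $X_{00}$;
- the *clock* $z\in\mathbb R^m$, which is the middle part of the column $Xe_0$;
- the *key* $\hat X$, which is the last diagonal block.

Blocks are padded with zeros when needed. Draw uniformly random orthonormal frames $(\xi_1,\dots,\xi_J)$ and $(E_1,\dots,E_J)$ in $\mathbb R^m$, independently of each other and of $Q$. Each $\xi_t$ is a vector, and each $E_t$ has $q$ columns. In $\mathbb R^{m+d}$, put $\mathsf E_t=(E_t;0)$ and $\mathsf B_t=(0;\tilde BE_t)$.

Let $r_0=Ka\sqrt J/\kappa$. Let $\pi$ be a smooth radial map that is the identity on the ball of radius $r_0$, with $\|\pi\|\le2r_0$, first derivative $O(1)$ and second derivative $O(1/r_0)$. Let $\varphi(Y)=I-(I+YY^\top)^{-1}$. Define

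$$\zeta_t=\frac{\langle\xi_t,\pi(z)\rangle}{K^2a},\qquad x_t=\frac{\operatorname{tr}(\mathsf E_t^\top\hat X\mathsf E_t)}{q\delta},\qquad y_t=\frac{\operatorname{tr}(\mathsf B_t^\top\varphi(\hat X/\delta)\mathsf E_t)}q ,$$

with $\zeta_0=2$ and $\zeta_{J+1}=0$. Fix four smooth scalar functions whose derivatives have compact support:

- $S$ is non-decreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$;
- $\Psi$ is non-decreasing, equal to 0 on $(-\infty,\frac12]$, with $\Psi'\ge1$ on $[1,2]$;
- $D$ is non-increasing, equal to 0 on $[2,\infty)$, with $D'\le-1$ on $[-1,1]$;
- $\chi$ is the identity on $[-1,1]$, with $0\le\chi'\le1$.

The loss is

$$f(X)=\tfrac b2\|X\|^2-\tfrac{b-\kappa}2\|z\|^2-\Lambda X_{00}-\langle A,\hat X\rangle+g,\qquad g=a^2\Gamma,\tag{6}$$

where

$$\begin{aligned}\Gamma=\sum_{t=1}^J\Big\{&-K^2\Psi(\zeta_t)-\big[S(\zeta_{t-1})-S(\zeta_t)\big]K\chi(x_t/K)\\&+\eta\big[S(\zeta_{t-1})S(10^4y_t)+S(\zeta_{t+1})\big]D(\zeta_t)\Big\}.\end{aligned}$$

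Intuitively, once the clock has passed $t-1$, the second term lifts $q$ singular values above the cutoff. At a critical point, the key must contain the corresponding singular vectors. They overlap the hidden matrix $\mathsf B_t$, so the third term advances the clock. This in turn switches key $t$ off.

**Proposition III.4.** *Suppose that $\|B^\top B-I\|_2\le0.01$. Then (6) is coercive and satisfies A1, A2 and A4. Moreover, every $\varepsilon$-critical point has $\zeta_J>2$.*

### D. A Matching Algorithm

The algorithm uses two tools. The first is a *sweep*, an alternating update as in [14]. Let $X'$ minimize $m_X$ within the column space of $X$. Then let $X''$ minimize $m_{X'}$ within the row space of $X'$. A sweep costs at most $2\operatorname{rank}X$, and increases neither $F$ nor the rank.

**Proposition III.5.** *If all nonzero singular values of $X'$ are at least $y_0>0$, then $\operatorname{res}(X')^2\le C'(F(X)-F(X''))$, where $C'$ depends only on $\tau$ and $\omega/y_0$.*

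The second is a backward-error form of the Chebyshev analysis of block Krylov iteration [13].

**Proposition III.6.** *Suppose that bounds $\sigma_{k+1}(Z)\le\bar\sigma$ and $\|Z\|_2\le\hat\sigma$ are known, and $0<\nu\le\bar\sigma\le\hat\sigma$. With probability at least $1-\rho$, one can find $k$ exact leading singular triples of some $\tilde Z$ with $\|\tilde Z-Z\|_2\le12\nu$, using $O\big(k\sqrt{\bar\sigma/\nu}\,\log\frac{n\hat\sigma}{\nu\rho}\big)$ products with $Z$ or $Z^\top$.*

**Algorithm 1.** Set $\tau=2$ and $X=0$, and repeat the following.

1. By the power method, find unit vectors $u,v$ with $\gamma=-u^\top\nabla f(X)v\ge\frac12\|\nabla f(X)\|_2$.
2. If $\gamma\le2\omega+7$, apply Proposition III.6 to $Z=2X-\nabla f(X)$ with $\nu=\varepsilon/(1200\sqrt k)$. Threshold the triples to get $Y$. If $\|Y-X\|\le\varepsilon/10$, return $Y$.
3. Otherwise, if $\sigma_k(X)\le1$, get $Y$ by deleting the $k$th singular triple of $X$ and adding $4uv^\top$.
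4. In the remaining case, perform a sweep and set $Y=X''$.
5. Set $X=Y$.

**Theorem III.7.** *Assume A1–A4, $\Delta\ge1$ and $\varepsilon\le1$. With probability at least $0.9$, Algorithm 1 returns an $\varepsilon$-critical point at cost $O(k^{5/4}\Delta\varepsilon^{-5/2}\log(n\Delta/\varepsilon))$. All its iterates have rank at most $k$.*

### E. Further Speedup for Hard Regularizers

With a hard regularizer, nonzero singular values stay away from zero. Moreover, each necessary increase of the rank lowers $F$ by a constant. We can therefore alternate sweeps with rank-one updates, as is done for the nuclear norm in [15].

**Theorem III.8.** *Let $p$ be hard, $\Delta\ge1$ and $\varepsilon\le1$. Under A1–A4, an $\varepsilon$-critical point can be found with probability at least $0.9$ at cost $O(k\Delta\varepsilon^{-2}+\Delta\log(n\Delta))$. In the parameter range of Theorem III.1, cost $\Omega(\Delta\varepsilon^{-2})$ is necessary.*

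## IV. Conclusion

In this paper, we studied how cheap the iterations of a low-rank solver can be. For soft regularizers and general smooth losses, $O(k)$ products per iteration cannot guarantee the $O(1/T)$ rate for the squared criticality residual. The bounds match in $k$, $\Delta$ and $\varepsilon$, up to a logarithm. For hard regularizers, that rate is attainable.

We have not shown that the factor $k$ is necessary in the hard case. The unclassified parameters in Table I, the truncated nuclear norm, and lower bounds for convex losses are also not settled here.

## Appendix

We use three standard facts.

- *Mirsky's inequality* [16]. Adding $N$ to a matrix changes its vector of singular values by at most $\|N\|$ in $\ell_2$, and by at most $\|N\|_*$ in $\ell_1$.
- *Wedin's theorem* [16]. If $\sigma_2(Z)$ and $\|N\|$ are at most $\sigma_1(Z)/4$, then adding $N$ moves the leading singular vectors by $O(\|N\|/\sigma_1(Z))$, up to a common sign.
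- *The power method* [17]. For fixed $\vartheta<1$, with probability at least $1-\rho$, $O(\log(n/\rho))$ products yield unit vectors with $u^\top Zv\ge\vartheta\|Z\|_2$.

### A. Proof of Proposition III.3

The products made so far determine $Q$ on a subspace $\mathcal D$. Let $M=Q\Pi_{\mathcal D}$, where $\Pi_{\mathcal D}$ is the orthogonal projector. Let $R=(I-rM)^{-1}$, so that $\|R\|_2\le\ell$.

Given the history, $Q$ is a uniform isometry from $\mathcal D^\perp$ to $(Q\mathcal D)^\perp$. Hence, an informative product changes $M$ to $M'=M+wv^\top$, with unit vectors $v\perp\mathcal D$ and $w\perp Q\mathcal D$. For a product with $Q$, $v$ is chosen and $w$ is uniformly random. For a product with $Q^\top$, the roles are exchanged. In both cases,

$$R'E=RE+rR'w\,v^\top RE.\tag{7}$$

Each such random vector, and each column of $E$, is uniform on the unit sphere of a space of dimension at least $m/2$. Its inner product with a previously fixed unit vector exceeds $m^{-1/4}$ in magnitude with probability at most $2m^{-1/2}$.

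The argument uses polynomially many such inner products, where "polynomial" refers to $q,\ell,N_0,N_1$. With probability at least $1-\rho$, all are at most $m^{-1/4}$. We write $o(1)$ for a polynomial multiple of $m^{-1/4}$. Since $\|R\|_2\le\ell$ always holds, the errors below only add up.

When $E$ arrives, $ME=o(1)$, and so $RE=E+o(1)$. For a product with $Q^\top$, we have $v^\top RE=o(1)$, and (7) changes $RE$ by $o(1)$. For a product with $Q$, we have $M'w=o(1)$. Thus $R'w=w+o(1)$, and

$$R'E=RE+rw(v^\top RE)+o(1).\tag{8}$$

As $w$ is nearly orthogonal to $E$, the relation $E^\top RE=I+o(1)$ holds throughout.

Now take a unit vector $s\in\mathbb R^q$, and let $x=REs$. Then $x-Es=rMx$ and $\langle x,Es\rangle=1+o(1)$. Hence $r^2\|Mx\|^2=\|x\|^2-1+o(1)$. Since $v\perp\mathcal D$,

$$(v^\top x)^2\le\|x\|^2-\|Mx\|^2\le1+o(1).$$

Therefore $\|v^\top RE\|^2\le1+o(1)$. In (8), $w$ is also nearly orthogonal to $RE$. So each product raises $\|RE\|^2$ by at most $1+o(1)$. When $Y$ is output,

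$$\|RE\|^2\le q+N_1+o(1).$$

Next, make the extra products that compute $Q^jE$ for $j<L$. By (8), they change $\langle Y,RE\rangle$ by $o(1)$, because $Y$ is already fixed. Afterwards, $\|RE-\sum_{j<L}r^jQ^jE\|_2\le10^{-3}$. Using $1-r^2\le2/\ell$,

$$\langle Y,\tilde BE\rangle\le\sqrt{2q/\ell}\,\big(\sqrt{q+N_1}+10^{-3}\sqrt q+o(1)\big),$$

which proves (i).

For (ii), start from $M=0$, take $E$ to be the standard basis of $\mathbb R^m$, and make only the extra products. The same argument applies, with errors polynomial in $m,\ell$ times $d^{-1/4}$. For $R_\infty=(I-rQ)^{-1}$, it gives $\|E^\top R_\infty E-I\|_2\le0.003$. Since $Q$ is orthogonal,

$$(1-r^2)R_\infty^\top R_\infty=R_\infty+R_\infty^\top-I,$$

and (ii) follows. ∎

### B. Proof of Proposition III.4

In this proof, $O(\cdot)$ hides absolute constants. For matrices, it refers to the Frobenius norm. Note that $b\ge1/2$.

*1) Smoothness and initial gap.* Let $\Theta=(I+YY^\top)^{-1}$. The matrices $\Theta$, $\Theta Y$ and $Y^\top\Theta Y$ have spectral norm at most 1. Differentiating $\varphi=I-\Theta$ therefore gives

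$$\|d\varphi[N]\|=O(\|N\|),\qquad\|d^2\varphi[N,N]\|_*=O(\|N\|^2).$$

The matrices $\mathsf E_t\mathsf E_t^\top/\sqrt q$ are orthonormal. The matrices $\mathsf B_t\mathsf E_t^\top/\sqrt q$ are orthogonal, with norms at most 2. So $X\mapsto a(K^2\zeta,x,y)$ has Jacobian $O(1)$.

In the variables $(K^2\zeta,x,y)$, the Hessian of $\Gamma$ has $O(1)$ nonzero entries per row, each $O(1/K+\eta)$. The second derivative of $\pi$ contributes $O(a\sqrt J/r_0)=O(1/K)$ to $\nabla^2g$. That of $\varphi$ contributes $O(\eta)$, because $\sum_t(\partial_{y_t}\Gamma)\mathsf B_t\mathsf E_t^\top$ has spectral norm $O(\eta)$.

Thus $\nabla^2g$ has norm $O(1/K+\eta)\le1-b$, which proves A1. The same formulas give

$$\|\nabla_zg\|=O(a\sqrt J),\qquad\|\nabla_{\hat X}g\|_2\le2\delta.$$

As $|g|=O(K^2a^2J)$ is bounded, $f$ is coercive. By softness, $P(X)\ge P(\hat X)\ge\omega\|\hat X\|_*-\frac\beta2\|\hat X\|^2$. Also, $\langle A,\hat X\rangle\le\omega\|\hat X\|_*$. Hence

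$$F(0)-\inf F\le\frac{\Lambda^2}{2b}+2\sup|g|\le\Delta .$$

*2) Separating the clock from the key.* Suppose that (3) holds with $\|N\|\le\varepsilon$. For now, put no bound on $W$. Set $\mu_i=b\sigma_i+w_i$ and $h=\Lambda e_0+(b-\kappa)z-\nabla_zg$. Then

$$\bar Z\equiv U\operatorname{Diag}(\mu)V^\top+W=he_0^\top+(A-\nabla_{\hat X}g)+N.\tag{9}$$

The first two terms on the right occupy disjoint rows and columns. Their spectral norms are at least $\Lambda$ and at most $2\omega$, respectively. So the leading singular value of $\bar Z$ is simple, and the others are at most $3\omega$. By Wedin's theorem, the leading triple $(\mu_0,u_0,v_0)$ satisfies

$$\mu_0u_0v_0^\top=he_0^\top+O(\varepsilon),\qquad\|v_0-e_0\|=O(\varepsilon/\|h\|).$$

An SVD of $\bar Z$ consists of the singular pairs of $X$, with values $\mu_i>\omega$, and the triples of $W$. Assign $\sigma_i=0$ to the latter. Let $\mathcal I$ index the non-leading triples with $\mu_i>\omega$. Then

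$$\mu_i\ge\omega+(b-\beta)\sigma_i\quad\text{and}\quad\sigma_i\le2\mu_i\qquad(i\in\mathcal I\cup\{0\}).\tag{10}$$

Let $X_1=\sum_{i\in\mathcal I}\sigma_iu_iv_i^\top$. Then $X=(\sigma_0/\mu_0)he_0^\top+X_1+O(\varepsilon)$. Since $X_1v_0=0$ and $\|X_1\|_2\le6\omega$, we have $X_1e_0=O(\varepsilon)$. Reading off the clock,

$$z=\frac{\sigma_0}{\mu_0}\big((b-\kappa)z-\nabla_zg\big)+O(\varepsilon).\tag{11}$$

*3) At most one key is active.* We claim that there is $t\in\{1,\dots,J+1\}$ with

$$\zeta_j>2\quad(1\le j<t),\qquad\zeta_j<1\quad(j\ge t).\tag{12}$$

If $\sigma_0=0$, then $z=O(\varepsilon)$, and $t=1$ works.

If $\sigma_0>0$, then $\mu_0/\sigma_0=b+w_0/\sigma_0$, and $w_0/\sigma_0\le\omega/(\Lambda-2\omega)\le\kappa$. So (11) becomes $\kappa'z+\nabla_zg=O(\varepsilon)$ with $\kappa'\in[\kappa,2\kappa]$. In particular, $\|z\|<r_0$, and $\pi$ is the identity near $z$. Taking the inner product with $\xi_j$ gives

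$$|\kappa''\zeta_j+\partial_{\zeta_j}\Gamma|=O(K^2\varepsilon/a)\le\eta/16,\qquad\kappa''\in[\eta/8,\eta/4].\tag{13}$$

Let $\phi_j=S(\zeta_{j-1})S(10^4y_j)+S(\zeta_{j+1})$. Then

$$\partial_{\zeta_j}\Gamma=-K^2\Psi'(\zeta_j)+O(K)S'(\zeta_j)+\eta\phi_jD'(\zeta_j).$$

This derivative is never positive, and it is at most $-1$ when $\zeta_j\in[1,2]$. It is at most $-\eta$ when $|\zeta_j|\le1$ and $\phi_j\ge1$. So (13) excludes three cases: $\zeta_j<-1$; $\zeta_j\in[1,2]$; and $|\zeta_j|\le1$ with $\phi_j\ge1$.

Hence $\zeta_j<1$ forces $\zeta_{j+1}<1$, which proves (12). It also follows that

$$y_t<2\cdot10^{-4}\qquad\text{if }\sigma_0>0\text{ and }t\le J.\tag{14}$$

*4) The rank bound.* By (12), only the $t$th summand of $\Gamma$ contributes to $\nabla_{\hat X}g$. So (9) gives

$$Z_1\equiv\bar Z-\mu_0u_0v_0^\top=Z_0+N',\qquad Z_0=A+\delta\chi'(x_t/K)\mathsf E_t\mathsf E_t^\top,\qquad\|N'\|=O(\eta a).$$

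For $t=J+1$, we take $\mathsf E_t=0$ and $Z_0=A$.

For $i\in\mathcal I$, let $n_i=\|N'v_i\|+\|N'^\top u_i\|$. Then $\sum_in_i^2=O(\eta^2q\delta^2)$. The singular vector equations give $\|(Z_0+\mu_iI)(u_i-v_i)\|\le n_i$. Since $Z_0\succeq0$, we get $\mu_i\|u_i-v_i\|\le n_i$, and so $\|Z_0u_i-\mu_iu_i\|\le2n_i$.

Put $s_i=\|\mathsf E_t^\top u_i\|^2\le1$, so that $\sum_is_i\le q$. Combining $u_i^\top Z_0u_i\ge\mu_i-2n_i$ with (10),

$$(b-\beta)\frac{\sigma_i}\delta+\frac14+64\,u_i^\top Hu_i\le s_i+\frac{2n_i}\delta.\tag{15}$$

Call $i$ *good* if $n_i\le\delta/16$. Only $O(\eta^2q)\le q$ indices are not good. A good index has $s_i\ge\frac18+64u_i^\top Hu_i$, so at most $8q$ indices are good. Thus

$$\operatorname{rank}X+\#\{j:\sigma_j(W)>\omega\}=1+|\mathcal I|\le9q+1<k.$$

Taking $W=-G_\perp$ proves A4.

*5) A critical point has finished the chain.* Now let $\|W\|_2\le\omega$. Then the leading triple comes from $X$, so $\sigma_0>0$. Suppose that $t\le J$.

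We have $X_1=Z_1\sum_{\mathcal I}(\sigma_i/\mu_i)v_iv_i^\top$, and there is a similar formula on the left. As $Z_0$ is supported on the key block, the part of $X_1$ outside that block is $O(\|N'\|)$. Hence $\hat X=X_1+O(\eta a)$. By (15), $\|X_1\|\le2a/(b-\beta)$. Therefore $|x_t|\le\|\hat X\|/a\le K$, and $\chi'(x_t/K)=1$.

On the $q$-dimensional space $\{(\alpha,B\alpha):\alpha\in\operatorname{span}E_t\}$, the form $H$ vanishes. The Rayleigh quotient of $Z_0$ there is at least

$$\omega-\delta/4+\delta/2.01\ge\omega+\delta/5 .$$

By Mirsky's inequality, at least $q-O(\eta^2q)$ singular values of $Z_1$ exceed $\omega+\delta/8$. They must come from $X$, and they satisfy $\sigma_i\ge\mu_i-\omega\ge\delta/8$. At least $q/2$ of these indices are good.

For any good $i$, write the key part of $u_i$ as $(\alpha,\psi)$. By (5) and (15), $\|\psi-B\alpha\|\le\sqrt{s_i}/8$. Also, $\|\tilde B\|_2\le1.01$ and $\|\tilde B^\top B-I\|_2\le0.02$. Since $s_i\ge1/8$,

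$$\|\mathsf B_t^\top u_i-\mathsf E_t^\top u_i\|\le\tfrac{1.01}8\sqrt{s_i}+0.02\le\tfrac12\sqrt{s_i}.$$

So $\langle\mathsf B_t^\top u_i,\mathsf E_t^\top u_i\rangle\ge s_i/2\ge1/16$. For the other indices, this inner product is at least $-2$. As $\varphi$ is Lipschitz,

$$y_t=\frac1q\sum_{i\in\mathcal I}\frac{\sigma_i^2}{\delta^2+\sigma_i^2}\langle\mathsf B_t^\top u_i,\mathsf E_t^\top u_i\rangle+O(\eta)\ge\frac1{2\cdot65\cdot16}-O(\eta).$$

For small $\eta$, this contradicts (14). Hence $t=J+1$, and $\zeta_J>2$. ∎

### C. Proof of Theorem III.1

Regard each unit of cost as a *round*, in which the algorithm names a matrix $X$ and one product with $A$ is made. A value query fits this form, since $\langle A,\hat X\rangle$ can be computed from $\operatorname{rank}X$ products with $A$. It is answered in the last of its rounds. The output counts as one more named matrix.

Group the rounds into $J$ stages of $N_*=\lfloor10^{-9}q\ell\rfloor$ rounds each. Since $JN_*\ge ck^{5/4}\Delta\varepsilon^{-5/2}$, a suitable constant in the Theorem makes the whole run fit.

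Let $f_t$ be obtained from (6) by replacing $y_t,\zeta_t,\dots,\zeta_J$ with zero. Apart from $A$, it involves only

$$\xi_1,\dots,\xi_{t-1},\qquad E_1,\dots,E_t,\qquad\tilde BE_1,\dots,\tilde BE_{t-1}.$$

Moreover, $f=f_t$ near any $X$ with

$$y_t<10^{-4}\quad\text{and}\quad\zeta_j<\tfrac12\ \text{ for all }j\ge t.\tag{16}$$

Consider an auxiliary run in which the queries of stage $t$ are answered using $f_t$. To simulate it, draw $E_t$ at the start of stage $t$. At the end of the stage, draw $\xi_t$ and compute $\tilde BE_t$ by at most $qL$ products with $Q$. The simulation uses $Q$ only through products, and their number is polynomial in $k\Delta/\varepsilon$.

Let $X$ be named in stage $t$ of this run. Then $qy_t=\langle Y,\tilde BE_t\rangle$, where $Y$ is the lower block of $\varphi(\hat X/\delta)\mathsf E_t$. Since $0\preceq\varphi\preceq I$, we have $\|Y\|^2\le q$. Except with probability $\rho$, Proposition III.3(i) gives

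$$y_t\le2\sqrt{(q+2N_*)/(q\ell)}<10^{-4}.$$

Given the history, each $\xi_j$ with $j\ge t$ is uniform on the unit sphere of a space of dimension at least $m/2$. As $\|\pi(z)\|\le2r_0$, Chebyshev's inequality gives $\Pr(\zeta_j\ge\frac12)\le CJ/m$.

Take $1/\rho$ and then $m$ to be sufficiently large polynomials in $k\Delta/\varepsilon$. By a union bound, (16) holds at all named matrices with probability at least $0.99$. On this event, the true and auxiliary runs coincide, by induction on the rounds.

Take $d=n-1-2m$. By Proposition III.3(ii), the hypothesis of Proposition III.4 holds with probability at least $0.99$. By averaging, some fixed instance satisfies that hypothesis and makes all named matrices have $\zeta_J<1/2$ with probability at least $0.9$.

Finally, $\zeta_J$ is $O(1/(K^2a))$-Lipschitz. By Proposition III.4, it exceeds 1 within distance $\varepsilon$ of any $\varepsilon$-critical point. ∎

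### D. Proof of Proposition III.5

Let $X'=U\Sigma V^\top$. The optimality condition of (2) gives supergradients $w$ with

$$U^\top\big(\nabla f(X)+\tau(X'-X)+U\operatorname{Diag}(w)V^\top\big)=0.$$

Let $G_1=(I-UU^\top)\nabla f(X')VV^\top$. By A1,

$$\operatorname{res}(X')^2\le(\tau+1)^2\|X'-X\|^2+\|G_1\|^2 .$$

The first term is controlled by $F(X)-F(X')\ge\frac{\tau-1}2\|X'-X\|^2$.

For the second, let $Y=X'-hG_1$ with $h=(\tau+\omega/y_0)^{-1}$. Its row space lies in that of $X'$, and $Y^\top Y=X'^\top X'+h^2G_1^\top G_1$. So no singular value decreases, and their sum increases by at most $h^2\|G_1\|^2/(2y_0)$. Hence

$$F(X'')\le m_{X'}(Y)\le F(X')-h\|G_1\|^2+\tfrac{h^2}2\big(\tau+\tfrac\omega{y_0}\big)\|G_1\|^2=F(X')-\tfrac h2\|G_1\|^2.\qquad∎$$

### E. Proof of Proposition III.6

Let $\sigma_i,v_i$ be the singular values and right singular vectors of $Z$. Draw a Gaussian $\Omega\in\mathbb R^{n\times k}$. In the basis $(v_i)$, let $\Omega_1$ be its first $k$ rows and $\Omega_2$ the rest. With probability at least $1-\rho$, $\|\Omega_2\Omega_1^{-1}\|\le(n/\rho)^C$.

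Take an even $j$ of order $C\sqrt{\bar\sigma/\nu}\log\frac{n\hat\sigma}{\nu\rho}$. Then $(j+1)k$ products determine $Z$ on $\mathcal K=\operatorname{span}\{(Z^\top Z)^i\Omega:i\le j/2\}$.

*1) Filtered subspaces.* Let $T_j$ be the Chebyshev polynomial of degree $j$. For $s\in[\nu,4\bar\sigma]$, the space $\mathcal K$ contains $\mathcal S_s=\operatorname{span}\big(T_j((Z^\top Z)^{1/2}/s)\Omega\big)$. Let $\Pi_s$ be its projector.

Suppose that $\sigma_{k+1}\le s+3\nu$. For $i\le k$ with $\sigma_i>s$, the space $\mathcal S_s$ contains

$$v_i+\sum_{l>k}\frac{T_j(\sigma_l/s)}{T_j(\sigma_i/s)}(\Omega_2\Omega_1^{-1})_{li}\,v_l .$$

Recall that $|T_j|\le1$ on $[0,1]$, and $T_j(x)=\cosh(j\operatorname{arccosh}x)$ for $x\ge1$. So the ratio has magnitude at most $2e^{-j\sqrt{\nu/s}/5}$ in two cases: when $\sigma_i\ge s+4\nu$, and when $\sigma_i\ge s+\nu$ and $\sigma_l\le s$.

Any matrix formed from these vectors has singular values at least 1. Deleting the terms in those two cases thus moves its span by an angle of at most $\nu/(10\hat\sigma)$. This has two consequences.

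(a) $\|Z(I-\Pi_s)\|_2\le s+5\nu$.

(b) If $\sigma_k\ge s+\nu$, then $\mathcal S_s$ is within that angle of a $k$-dimensional space $\mathcal S'$ with

$$\operatorname{span}\{v_i:\sigma_i\ge s+4\nu\}\subseteq\mathcal S'\subseteq\operatorname{span}\{v_i:\sigma_i>s\}.$$

*2) Choosing $s$.* Let $\mu\le\sigma_k$ be the $k$th singular value of $Z$ restricted to $\mathcal K$. Put $s=\min\{\mu-\nu,\bar\sigma\}$ and $s^*=\min\{\sigma_k-\nu,\bar\sigma\}$.

If $s^*\ge\nu$, then (b) at $s^*$ gives $\mu\ge s^*-\nu$. Otherwise, this inequality is trivial. Hence $\sigma_{k+1}\le s^*+\nu\le s+3\nu$, and $\sigma_k\ge s+\nu$. If $s<4\nu$, then by (a) at $4\nu$ we can take $\tilde Z=Z\Pi_{4\nu}$.

*3) The case $s\ge4\nu$.* Change all singular values of $Z$ in $(s,s+4\nu)$ to $\varsigma=s+2\nu\ge6\nu$. By (b), $\mathcal S'$ becomes a leading right singular subspace. Rotating $\mathcal S'$ to $\mathcal S_s$ gives $Z'$ with $\|Z'-Z\|_2\le3\nu$. Writing $Z_2=Z'(I-\Pi_s)$, we have

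$$(Z'\Pi_s)^\top Z_2=0,\qquad\sigma_k(Z'\Pi_s)\ge\varsigma\ge\|Z_2\|_2 .$$

Thus $\sigma_k(Z\Pi_s)\ge\varsigma-3\nu\ge\varsigma/2$ and $\|(Z\Pi_s)^\top Z_2\|_2\le3\nu\varsigma$. So the projector $\Pi$ onto the range of $Z\Pi_s$ satisfies $\|\Pi Z_2\|_2\le6\nu$. The matrix

$$\tilde Z=Z\Pi_s+(1-3\nu/\varsigma)(I-\Pi)Z_2$$

is within $12\nu$ of $Z$ in spectral norm. The triples of the known matrix $Z\Pi_s$ are $k$ leading triples of $\tilde Z$. ∎

### F. Proof of Theorem III.7

Give each randomized call failure probability $c\varepsilon^2/\Delta$, and assume that all calls succeed. Let $d=\|Y-X\|$. We first show that each non-final iteration lowers $F$ by at least $c\max\{\varepsilon^2,d^2\}$.

*Step 2.* Here $\sigma_{k+1}(Z)\le\|\nabla f(X)\|_2\le4\omega+14$, which serves as $\bar\sigma$. The matrix $Y$ minimizes $\|Y\|^2-\langle\tilde Z,Y\rangle+P(Y)$ over rank at most $k$. Comparing it with $X$ and using $\operatorname{rank}(Y-X)\le2k$,

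$$F(Y)\le F(X)-\tfrac12d^2+\langle\tilde Z-Z,Y-X\rangle\le F(X)-\tfrac12d^2+\tfrac{\sqrt2}{100}\varepsilon d.$$

For $d>\varepsilon/10$, the decrease is at least $d^2/4$.

*Step 3.* We have $d\le5$ and $\langle\nabla f(X),Y-X\rangle\le2\gamma-4\gamma$. Mirsky's inequality gives $P(Y)\le P(X)+4\omega$. So $F$ decreases by at least $2\gamma-4\omega-12.5\ge1$.

*Step 4.* A sweep lowers $F$ by at least $d^2/4$. Suppose that it lowers $F$ by less than $c\varepsilon^2$. Then $\|X'-X\|\le1/2$, so $\sigma_k(X')\ge1/2$. Proposition III.5 gives $\operatorname{res}(X')\le\varepsilon$, which contradicts A4.

There are thus $O(\Delta/\varepsilon^2)$ iterations. All iterates have norm $O(\Delta/\varepsilon)$, which supplies $\hat\sigma$. Each iteration costs $O(k^{5/4}\varepsilon^{-1/2}\log(n\Delta/\varepsilon))$.

At termination,

$$\nabla f(Y)=2Y-\tilde Z+N_1+N_2,\qquad\|N_1\|\le3d\le0.3\varepsilon,\qquad\|N_2\|_2\le\frac{\varepsilon}{100\sqrt k}.$$

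The tangential part of $N_2$ has norm at most $\sqrt{2k}\|N_2\|_2$. By the optimality condition of (2), $\operatorname{res}(Y)\le0.32\varepsilon$.

So A4 applies, and $\operatorname{rank}Y<k$. Some leading triple was therefore thresholded to zero, and all singular values of $\tilde Z$ not used in $Y$ are at most $\omega$. Hence $\sigma_j(G_\perp)\le\omega+\|N_2\|_2+\sigma_j(N_1)$. By A4, fewer than $k$ of these exceed $\omega$. The sum in (4) is then at most $(0.31\varepsilon)^2$, and $\operatorname{crit}(Y)\le\varepsilon$. ∎

### G. Proof of Theorem III.8

*1) Upper bound.* Since $p$ is hard, there are $\sigma_*>0$, $\tau>1$ and $\omega'\in(0,\omega)$ with

$$\Phi=\omega'\sigma_*-\tfrac\tau2\sigma_*^2-p(\sigma_*)>0.$$

Let $y>0$ solve (2). Comparing it with 0 gives $\mu\ge p(y)/y$, and optimality gives $\mu\le\tau y+\omega$. If $y$ is so small that $p(y)/y\ge\omega'$, then comparing it with $\sigma_*$ gives $(\tau y+\omega)y\ge\mu y\ge\Phi$. So all positive solutions of (2) are at least some constant $y_0\in(0,\sigma_*]$.

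Start from $X=0$. Repeat sweeps until one lowers $F$ by at most $\varepsilon^2/C'$. By Proposition III.5, its middle point has $\operatorname{res}(X')\le\varepsilon$. By A4, $\operatorname{rank}X'<k$.

Run the power method on $-G_\perp$ at $X'$, with $\vartheta=\omega'/\omega$ and failure probability $c/\Delta$.

- If the value found is below $\omega'$, then $\|G_\perp\|_2<\omega$. By (4), $X'$ is $\varepsilon$-critical.
- Otherwise, we have unit vectors $u,v$, orthogonal to the column and row spaces of $X'$, with $-u^\top\nabla f(X')v\ge\omega'$. Resume the sweeps from $X'+\sigma_*uv^\top$. This update lowers $F$ by at least $\Phi$.

The rank stays at most $k$, and nonzero singular values stay at least $y_0$. There are $O(\Delta)$ calls to the power method and $O(\Delta/\varepsilon^2)$ sweeps. Each sweep costs $O(k)$, including the function values.

*2) Lower bound.* This is the argument of [4], applied to the clock alone. In (6), take $b=1/2$ and $A=0$, delete the terms containing $\chi$, and replace $S(10^4y_t)$ by 1. Then A1 and A2 hold as before.

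In (9), all non-leading singular values are now at most $\varepsilon$. On the other hand, $\sigma/2+w$ is bounded below by a positive constant over $\sigma>0$ and $w\in\partial p(\sigma)$. For small $\varepsilon$, only the leading triple can therefore come from $X$. So $X_1=0$, and A4 holds.

At an $\varepsilon$-critical point, (13) still holds. The first $t\le J$ with $\zeta_t<1$ would have $\phi_t\ge1$, which is impossible. Hence $\zeta_J>2$.

If $\zeta_j<1/2$ for all $j\ge t$, then $f$ near $X$ depends only on $\xi_1,\dots,\xi_t$. Draw $\xi_t$ just after the $t$th matrix is named, and couple the runs as in Appendix C. With probability at least $0.99$, the first $J=\Omega(\Delta/\varepsilon^2)$ named matrices all have $\zeta_J<1/2$. ∎
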